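# Prescribed Costates for Time-Invariant Linear-Convex Optimal Control Problems with Conic Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality conditions of Becerril and Hermosilla for linear-convex problems with mixed constraints involve a costate of bounded variation. We show how little more can be said about this costate, even for time-invariant algebraic data. We construct one minimum energy problem with integer matrices, regular second-order cone mixed constraints and a single linear state constraint. For every increasing sequence of times in $(0,1)$ and every summable sequence of positive numbers, it has an initial point at which the Slater condition holds, the optimal control is piecewise affine with one corner, and the unique costate jumps exactly at those times by exactly those amounts. Problems of the same type realize piecewise constant densities and jumps on compact subsets of $(0,1]$ of any given finite Cantor–Bendixson rank. They also realize every nonempty compact convex subset of $\mathbb R^d$ as a set of costates, up to affine isomorphism. Finally, if the strictly feasible process may start away from the initial point, costates need not exist, and the value function of one fixed problem violates every modulus of continuity.

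**Keywords.** Convex optimal control, mixed constraints, regularity of the costate, Slater condition, second-order cones

## 1. Introduction

The regularity of the costate in a constrained control problem depends on the qualification imposed on the constraints. The bounded slope condition gives an absolutely continuous costate [6]. For smooth, strongly convex problems with first order state constraints, linear independence of the active constraints gives Lipschitz continuity before the final time [9]. Nonregular mixed constraints lead to costates of bounded variation; see [7] and the recent work [1], which both contain examples with jumps at the endpoints. For linear dynamics and jointly convex, possibly nonsmooth data, Becerril and Hermosilla [2] prove that such a costate certifies optimality, and they derive its existence from a Slater type condition.

We ask whether bounded variation can be improved in their results. For arbitrary time-dependent data it cannot, since a rough costate can be copied into an obstacle. The question has content for time-invariant algebraic data. The classical example there is that of Robbins [10], where a third order state constraint produces a geometric sequence of jumps. Known structure theorems for controls also suggest some rigidity: analytic systems admit optimal controls that are analytic on an open dense set [13], and generic single-input time-optimal systems have only finitely iterated accumulations of switchings [3]. One might therefore expect a decay rate for the jumps, some extra integrability of the multipliers, or Hölder dependence on the initial point.

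All three fail once second-order cone constraints are allowed. Theorem 2.1 gives a fixed problem in which infinitely many jump times and sizes can be prescribed *exactly* by moving the initial point. Its mixed constraints are regular and its state constraint admits an inward pointing control, the favorable situation for problems that combine both kinds of constraints [4]. As far as we know, no exact realization result of this kind was available. Theorem 2.2 concerns the Slater condition. It shows that the freedom given in [2, Theorem 2.2 and Remark 2.5] to start the strictly feasible process anywhere must be withdrawn, and that no quantitative substitute survives.

Our starting point is that the dual problem used in [2] is again a convex control problem, but inherits no Slater condition. We can therefore make the costate conditions a degenerate conic system, and such systems can perform exact nonlinear computations. Several ideas have precedents. Bournez and Pouly [5] found a fixed polynomial differential equation whose solutions approximate any continuous function, according to the initial condition. Our way of reading infinitely many real numbers from one is that of Schoenberg's space-filling curve [11]. Grząślewicz [8] constructed a convex set that has all closed convex subsets of a ball among its sections.

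Section 2 states the results. Section 3 develops the auxiliary systems, and Section 4 proves the theorems. Section 5 draws the consequences for the costate and gives an elementary example.

## 2. Statement of the Problem and Main Results

We consider problems of the form

$$
(\mathrm P_{\chi_0})\qquad
\begin{cases}
\text{Minimize} & J(u):=\frac12\int_0^1|u(t)|^2dt,\\
\text{over all} & (x,u)\in AC([0,1];\mathbb R^n)\times L^\infty([0,1];\mathbb R^m),\\
\text{such that} & \dot x=Ax+Bu\quad\text{a.e.},\\
& Px+Qu\in\mathcal K\quad\text{a.e.},\\
& x(0)=\chi_0.
\end{cases}
$$

The optimal value is denoted by $V(\chi_0)$. A pair that satisfies the dynamics and the conic constraint, from any initial point, is a *feasible process*. It is *strictly feasible* if $Px+Qu$ stays in a compact subset of $\operatorname{int}\mathcal K$.

### 2.1. Standing assumptions

By a *conic problem* we mean a tuple $(A,B,P,Q,\mathcal K)$ such that:

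- (A1) $A,B,P,Q$ are constant matrices with integer entries.
- (A2) $\mathcal K$ is a finite product of half-lines $[0,\infty)$ and cones $\mathbb L:=\{z\in\mathbb R^3:|(z_2,z_3)|\le z_1\}$.

The initial point is not part of the tuple.

**Notation.** A star denotes transposition, and $\mathbf e_j$ is the $j$-th coordinate vector. The cone $\mathcal K$ is self-dual. Its interior contains the vector $\mathbf e_{\mathcal K}$ with entry $1$ in each half-line and $(1,0,0)$ in each copy of $\mathbb L$. Arcs of bounded variation are right-continuous on $(0,1)$ and may jump at $0$ and $1$. For a compact set $E$, we put $E^{(0)}=E$ and let $E^{(j+1)}$ be the set of accumulation points of $E^{(j)}$.

### 2.2. Main results

Let $\Omega:=\{(x,u):Px+Qu\in\mathcal K\}$, let $\mathbf X$ be its projection onto the state space, and set
$$\mathcal H:=\langle p,Ax+Bu\rangle-\tfrac12|u|^2+\langle\omega,Px+Qu\rangle .$$

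**Definition 2.1.** A *costate* for a feasible process $(x,u)$ is an arc $p$ of bounded variation such that, for some measurable $\omega:[0,1]\to\mathcal K$:

(i) $p(1)=0$;

(ii) $\langle\omega,Px+Qu\rangle=0$ a.e.;

(iii) $-\dot p=\nabla_x\mathcal H$ and $\nabla_u\mathcal H=0$ a.e.;

(iv) the density of the singular part $dp^s$ with respect to $|dp^s|$ lies in the normal cone $N_{\mathbf X}(x(t))$, $|dp^s|$-a.e.

**Remark 2.1.** Describe the factors of $\mathcal K$ by the convex inequalities $-z\le0$ and $|(z_2,z_3)|-z_1\le0$. After a measurable selection, (i)–(iv) are then the conditions of [2, Theorems 2.1 and 5.1]. To meet the growth assumptions of [2], add a constraint $|(x,u)|\le R$ with $R$ large, and replace the integrand outside this ball by a Lipschitz convex extension. This does not change the costates of a given process. Indeed, (iii) is local, and so is (iv), because $N_{\mathbf X}(x)=\{\alpha:(\alpha,0)\in N_\Omega(x,u)\}$ whenever $(x,u)\in\Omega$.

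We recall why a costate certifies optimality. If $(x',u')$ is feasible, (ii) and (iii) give
$$\langle u,u'-u\rangle=\langle p,\dot x'-\dot x\rangle+\langle\dot p,x'-x\rangle+\langle\omega,Px'+Qu'\rangle\quad\text{a.e.}$$
The last term is nonnegative, and $\int\langle x'-x,dp^s\rangle\le0$ by (iv). Integration by parts yields
$$J(u')\ge J(u)-\langle p(0),x'(0)-x(0)\rangle+\tfrac12\|u'-u\|_{L^2}^2. \tag{1}$$

For $k\ge1$, let $\mathcal M_k$ be the set of finite nonnegative measures $\nu$ on $[0,1]$ with the following two properties. First, $0\notin\operatorname{supp}\nu$. Second, there is a compact set $E$ with $E^{(k)}=\emptyset$ such that $\nu$ has constant density on each component of $[0,1]\setminus E$. The set $E$, the atoms on it and the densities are otherwise arbitrary.

**Theorem 2.1.** *For all $k,d\ge1$ there is a conic problem with the following properties. Its constraints are the state constraint $x_1\ge0$ and a mixed constraint $P_1x+Q_1u\in\mathcal K_1$, and some $\hat u$ satisfies*
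$$Q_1\hat u\in\operatorname{int}\mathcal K_1,\qquad (B\hat u)_1>0. \tag{2}$$
*For every $\nu\in\mathcal M_k$ and every nonempty compact convex set $S\subset\mathbb R^d$, there is $\chi_0$ such that:*

(a) *a strictly feasible process starts at $\chi_0$;*

(b) *$(\mathrm P_{\chi_0})$ has a unique solution, whose control is continuous and piecewise affine with one corner;*

(c) *every costate of this solution satisfies*
$$p_1(t)=\nu((t,1])\qquad\text{for all }t\in[0,1],$$
*and its other components are Lipschitz;*

(d) *the map $p\mapsto(p_2(0),\dots,p_{d+1}(0))$ is a bijection from the set of costates onto $S$.*

*In particular, the costate is unique when $S$ is a point.*

**Remark 2.2.** The class $\mathcal M_2$ contains $\sum_ja_j\delta_{t_j}$ for every increasing sequence $(t_j)$ in $(0,1)$ and every summable positive sequence $(a_j)$. Condition (2) provides an inward pointing control. It also implies the bounded slope condition for the mixed constraint, since it gives $|\omega|\le C\langle\omega,Q_1\hat u\rangle\le C'|Q_1^*\omega|$ for $\omega\in\mathcal K_1$.

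Our second theorem shows what can happen when the strictly feasible process starts elsewhere.

**Theorem 2.2.** *There is a conic problem that has a strictly feasible process and the following property. For every function $\psi:(0,1]\to(0,\infty)$ with $\psi(s)\to0$ as $s\to0$, there is $\chi_0$ such that $(\mathrm P_{\chi_0})$ has a unique solution, this solution has no costate, and*
$$V(\chi_0)-V(\chi_0+s\mathbf e_1)\ge\psi(s)\qquad\text{for all small }s>0. \tag{3}$$

**Remark 2.3.** Finite-dimensional conic systems of this type satisfy Hölder error bounds on bounded sets, without any qualification [12]. Theorem 2.2 excludes every modulus for their continuous-time counterparts. It also limits approximate certificates. Taking $s=R^{-2}$ in (3) shows that, for large $R$, an affine minorant of $V$ with slope at most $R$ misses $V(\chi_0)$ by at least $\psi(R^{-2})-1/R$. This quantity can decay arbitrarily slowly.

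## 3. The Auxiliary Systems

A *conic system* has finitely many unknowns $z_j\in L^\infty(0,1)$, a vector $c$ of real parameters, and finitely many relations of the following types, each required a.e.:

- (R1) $z_i(t)=\int_t^1z_j$;
- (R2) $l(z(t),c)\ge0$;
- (R3) $(l_1,l_2,l_3)(z(t),c)\in\mathbb L$.

Here $l,l_1,l_2,l_3$ are linear forms with integer coefficients. An equality is a pair of relations (R2). The condition $\left(\begin{smallmatrix}l_1&l_2\\l_2&l_3\end{smallmatrix}\right)\succeq0$ is the relation (R3) for $(l_1+l_3,\,l_1-l_3,\,2l_2)$.

**Convention.** All functions, sets and constants in this section may depend on an index, which we omit. In Theorem 2.1 the index is $(\nu,S)$. Parameter values and bounds may depend on the index. *The conic systems themselves may not.*

### 3.1. Rigid functions

**Definition 3.1.** A function $g\in L^\infty(0,1)$ is *rigid* if there is one conic system which, for each index and a suitable parameter value, has exactly one solution, and this solution has $z_1=g$. A function is *constructible* if it equals $g_1/g_2$, where $g_1,g_2$ are rigid and $g_2\ne0$ a.e. Vector and complex functions are treated componentwise.

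By juxtaposing systems, any finite list of rigid functions can be placed among the unknowns of one uniquely solvable system.

**Lemma 3.1.** *Constants are rigid. If $g$ and $g'$ are rigid, so are $g\pm g'$, $\int_t^1g$, $|g|$ and $gg'$. In particular, $t$ is rigid.*

*Proof.* Constants, sums, differences and integrals are immediate. Let $\Phi(g)$ be $|g|$ or $g^2$. The inequality $z\ge\Phi(g)$ can be written as $z\ge\pm g$ or as $\left(\begin{smallmatrix}1&g\\g&z\end{smallmatrix}\right)\succeq0$. Add to it the relations
$$z'=\int_t^1z,\qquad z'\le c,$$
and give the new parameter the value $c=\int_0^1\Phi(g)$. Since $\Phi\ge0$, the function $z=\Phi(g)$ is a solution. For any solution, letting $t\to0$ gives $\int_0^1(z-\Phi(g))\le0$, so $z=\Phi(g)$. Products follow from $4gg'=(g+g')^2-(g-g')^2$. □

Constructible functions are therefore closed under sums, products, absolute values, and division by functions that are nonzero a.e. In particular, $\operatorname{sign}g$ is constructible if $g$ is constructible and nonzero a.e.

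The next lemma allows us to multiply an *unknown* by a constructible function. A *linear system* is a finite list of relations (R1) and inequalities $\sum_jg_jz_j\le g_0$, with unknowns in $L^\infty$ and constructible coefficients $g_j$.

**Lemma 3.2.** *Suppose that a linear system has, for each index, a bounded set of solutions in $L^\infty$. Then there is a conic system with additional unknowns whose solution set, for suitable parameters, is bounded and projects bijectively onto that set. In particular, the solution of a uniquely solvable linear system is rigid, and every bounded constructible function is rigid.*

*Proof.* Multiplying each inequality by the squares of its denominators, we may assume that the coefficients are rigid. For real numbers $R,g,z,w,w'$, the two conditions
$$R\begin{pmatrix}1&g\\g&g^2\end{pmatrix}\pm\begin{pmatrix}z&w\\w&w'\end{pmatrix}\succeq0 \tag{4}$$
hold if and only if
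$$|z|\le R,\qquad w=gz,\qquad w'=g^2z.$$
Indeed, the sum of the two matrices annihilates $(g,-1)$. If both are positive semidefinite, each annihilates this vector, which gives $w=gz$ and $w'=gw$. The matrices then equal $(R\pm z)\left(\begin{smallmatrix}1&g\\g&g^2\end{smallmatrix}\right)$, and the claim follows.

Choose $R$ to bound all solutions. For each product $g_jz_j$, the functions $R$, $Rg_j$ and $Rg_j^2$ are rigid. We may thus introduce new unknowns $w,w'$ through (4) and replace the product by $w$. All added unknowns are bounded and determined by the original ones. For the last assertion, use the linear system $z=g$. □

Below we also write integrals of affine expressions with bounded constructible coefficients. Each abbreviates two further unknowns, one for the integrand and one for the integral.

### 3.2. Partitions

A *partition* is a family of disjoint open subintervals of $(0,1)$, called *cells*, whose union has full measure. A *step function* is a function that is constant on each cell; it need not be bounded. Let $\hat t$ and $h$ be the step functions giving the midpoint and the half-length of the cell, and put
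$$\sigma:=\frac{t-\hat t}{h},\qquad \delta:=h(1-|\sigma|),\qquad \phi:=\frac{\sigma}{1-|\sigma|}.$$
Thus $\delta$ is the distance to the ends of the cell, and $\phi$ maps each cell increasingly onto $\mathbb R$. Moreover, $\dot\delta=-\operatorname{sign}\sigma$ and $\dot\phi=h/\delta^2$.

**Definition 3.2.** A partition is *constructible* if $\hat t$ and $h$ are constructible, and so is some step function $N$ that assigns distinct positive integers to distinct cells.

The partition with the single cell $(0,1)$ is constructible. In the next three lemmas a constructible partition is given. We shall use the following elementary fact.

(G) If $Y$ is Lipschitz on the cells with a common constant and tends to $0$ at both ends of each cell, then its extension by zero is Lipschitz on $[0,1]$, and $Y=-\int_t^1\dot Y$.

**Lemma 3.3.** *If $g$ is bounded and constructible, then the step function $\bar g$ of its averages over the cells is rigid.*

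*Proof.* Consider the linear system
$$\delta z=-\int_t^1\dot\delta z,\qquad \delta z'=\int_t^1(g-z).$$
The first relation gives $(\delta z)^{\cdot}=\dot\delta z$, so $z$ is constant on each cell. Since $z'$ is bounded, the second forces $\int_t^1(g-z)$ to vanish at both ends of each cell. Hence $z=\bar g$, and $z'$ is determined.

Conversely, $z=\bar g$ satisfies the first relation by (G). The function $\int_t^1(g-\bar g)$ is Lipschitz and vanishes outside the cells, so its quotient by $\delta$ is bounded. Lemma 3.2 applies. □

**Lemma 3.4.** *Let $\alpha,\beta$ be constructible complex functions with $\delta^2(|\alpha|+|\beta|)\le\Lambda$, where $\Lambda\ge1$ is a constructible step function. Let $y$ solve*
$$\dot y=\alpha y+\beta,\qquad y(\hat t)=0$$
*on each cell. If $y$ is bounded, then it is rigid.*

*Proof.* Put $\rho=\delta^2/\Lambda$. The functions $\rho,\dot\rho,\rho\alpha,\rho\beta$ are bounded and constructible. Consider
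$$\rho z=-\int_t^1\big((\dot\rho+\rho\alpha)z+\rho\beta\big),\qquad \rho z=(t-\hat t)z'.$$
The function $\rho y$ satisfies the assumptions of (G) and vanishes at the midpoints. Hence $z=y$ gives a solution, with $z'$ bounded.

Conversely, the first relation makes $z$ a locally Lipschitz solution of the differential equation on each cell, and the second gives $z(\hat t)=0$. The solution is therefore unique, and Lemma 3.2 applies. □

For positive integers $i,j$, set $\kappa(i,j):=(i+j)^2+j$. This map is injective, because its value lies strictly between $(i+j)^2$ and $(i+j+1)^2$. For a positive step function $L$, the *$L$-refinement* of the partition is obtained by cutting each cell at the points where $L\phi$ is an integer.

**Lemma 3.5.** (a) *If $Z$ is a constructible complex step function with $\operatorname{Re}Z\le0$, then $e^Z$ is constructible.*

(b) *If $L$ is a constructible positive step function, then $\lfloor L\phi\rfloor$ and the $L$-refinement are constructible.*

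*Proof.* (a) The bounded function $e^{Z|\sigma|}-1$ is rigid by Lemma 3.4, with $\alpha=\beta=Z\operatorname{sign}(\sigma)/h$ and $\Lambda=1+|Z|^2$. Now use Lemma 3.3 and the identity
$$e^Z=1+Z\int_0^1e^{Zs}ds,$$
in which the integral is the cell average of $e^{Z|\sigma|}$.

(b) Put $g=L\phi$, so that $0<\delta^2\dot g\le L$. Lemma 3.4, with $\alpha=\beta=\mathrm i\pi\dot g$, shows that $e^{\mathrm i\pi g}-1$ is rigid. Hence $\varepsilon:=\operatorname{sign}\sin\pi g$ is constructible. The bounded function $T:=\operatorname{dist}(g,2\mathbb Z)$ satisfies $\dot T=\varepsilon\dot g$ and $T(\hat t)=0$, so it is rigid by the same lemma. Therefore
$$\ell:=\lfloor g\rfloor=g-\tfrac12-\varepsilon\,(T-\tfrac12)\quad\text{a.e.}$$
is constructible. The ends of the new cell are $\hat t+hj/(L+|j|)$ for $j=\ell$ and $j=\ell+1$. The function $\kappa(N,|4\ell+1|)$ numbers the new cells injectively. □

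### 3.3. Arbitrary step functions

We now store a whole real sequence in one parameter and recover it exactly.

**Lemma 3.6.** *On a constructible partition, every step function is constructible.*

*Proof.* The map $s\mapsto\frac12(1+s/(1+|s|))$ sends $\mathbb R$ onto $(0,1)$, and its inverse preserves constructibility. We may thus assume that the step function $g$ takes values in $(0,1)$. Write its value on the cell numbered $i$ as
$$\sum_{j\ge1}b_{i,j}2^{-j},\qquad b_{i,j}\in\{0,1\},$$
with $b_{i,j}=0$ if no cell has that number. Define the constant
$$\lambda:=\sum_{i,j\ge1}b_{i,j}4^{-\kappa(i,j)}.$$
Modulo $4$, the number $4^{\kappa(i,j)}\lambda$ lies in $[b_{i,j},b_{i,j}+\frac13]$. Hence
$$\operatorname{sign}\cos\big(\pi4^{\kappa(i,j)}\lambda\big)=1-2b_{i,j}. \tag{5}$$

Let $I:=\lfloor|\phi|\rfloor+1$, which equals $|\lfloor\phi\rfloor+\frac12|+\frac12$ a.e. By Lemma 3.5(b), the $1$-refinement is constructible, and $N$ and $I$ are constructible step functions on it. Apply Lemma 3.5(a) on that refinement. It shows first that $2^{-I}$ and $4^{-\kappa(N,I)}$ are constructible, and then, after taking a reciprocal, that $\cos(\pi4^{\kappa(N,I)}\lambda)$ is constructible. By (5), so is the bounded function
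$$g':=I(I+1)\,2^{-I}\,b_{N,I}.$$
In each original cell, $I=j$ exactly when $\frac{j-1}{j}\le|\sigma|<\frac{j}{j+1}$. This set fills the fraction $\frac1{j(j+1)}$ of the cell. The cell averages of $g'$ are therefore the values of $g$, and Lemma 3.3 finishes the proof. □

**Lemma 3.7.** *Fix $k$ independently of the index. If $E\subset[0,1]$ is compact and $E^{(k)}=\emptyset$, then there is a constructible partition whose cells avoid $E$. Every bounded function that is affine on each component of $[0,1]\setminus E$ is rigid.*

*Proof.* The cell $(0,1)$ avoids $E^{(k)}$. Suppose that the cells of a constructible partition avoid $E^{(j+1)}$. We refine it three times.

First take the $1$-refinement. Each new cell has compact closure in an old one, so it contains finitely many points of $E^{(j)}$.

Next take the $L$-refinement, where the step function $L$ is so large on each cell that every resulting cell contains at most one such point. This partition is constructible by Lemmas 3.6 and 3.5(b).

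Finally, let the step function $\gamma$ equal that point, or the midpoint if there is none, and cut each cell at $\gamma$. By Lemma 3.6, $\gamma$ and $b:=\frac12(1+\operatorname{sign}(t-\gamma))$ are constructible. The new ends are $(1-b)(\hat t-h)+b\gamma$ and $(1-b)\gamma+b(\hat t+h)$, and $2N+b$ is a numbering.

The cells now avoid $E^{(j)}$. After $k$ rounds they avoid $E$. A function as in the statement then has the form $g_0+tg_1$ with step functions $g_0,g_1$, so it is rigid by Lemmas 3.6 and 3.2. □

### 3.4. The system for the costate

Fix $k$ and $d$, take $(\nu,S)$ as the index, and write $q_\nu(t):=\nu((t,1])$.

**Lemma 3.8.** *There are a cone $\mathcal K_0$ as in* (A2) *and integer matrices $F,G,H$, depending only on $k$ and $d$, such that*
$$G^*\mathbf e_1=0,\qquad H^*\mathbf e_1=\mathbf e_{\mathcal K_0}, \tag{6}$$
*and the following holds. For each $(\nu,S)$ there is a vector $c$ for which every solution $(q,y,\omega)$ of*
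$$\omega(t)\in\mathcal K_0,\qquad y(t)=\int_t^1F\omega,\qquad q(t)\mathbf e_2+Gy(t)+H\omega(t)=c\quad\text{a.e.} \tag{7}$$
*has $q=q_\nu$ a.e., and the map $(q,y,\omega)\mapsto(y_1(0),\dots,y_d(0))$ is a bijection from the solution set onto $S$.*

By (6), the first row of (7) reads $\langle\mathbf e_{\mathcal K_0},\omega\rangle=c_1$. Measurable solutions are thus automatically bounded.

*Proof.* The function $q_\nu$ is rigid by Lemma 3.7. Write $S$ as a countable intersection of half-spaces $\{s:\langle a_j,s\rangle\le b_j\}$. The $1$-refinement of $(0,1)$ has infinitely many cells. Let $(a,b)$ be a step function on it whose values are the pairs $(a_j,b_j)$; it is constructible by Lemma 3.6. Consider the linear system
$$z_1=q_\nu,\qquad Y=\int_t^1s,\qquad Y=(1-t)s,\qquad\langle a,s\rangle\le b,$$
where $Y$ and $s$ take values in $\mathbb R^d$. The two middle relations say that $s$ is constant, equal to $Y(0)$. The last then says that $s\in S$. Lemma 3.2 converts this into a conic system with unknowns $z$ and a bounded solution set.

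It remains to put that system in the form (7). Let $R$ bound its solutions. We introduce the components of $\omega$ and $y$ as follows.

- Replace each $z_j$ by $\omega_j^+-\omega_j^-$, where $\omega_j^\pm\ge0$ and $\omega_j^++\omega_j^-=R$.
- For each relation (R2) or (R3), introduce a block of $\omega$ in $[0,\infty)$ or $\mathbb L$, and equate it to the corresponding forms.
- For each relation (R1), introduce a component $\int_t^1(\omega_j^+-\omega_j^-)$ of $y$, and equate it to $\omega_i^+-\omega_i^-$. List the components that correspond to $Y$ first.
- Add one more nonnegative component of $\omega$, and impose $\langle\mathbf e_{\mathcal K_0},\omega\rangle=R'$, with $R'$ so large that no solution is lost.

Make this last equation the first row, and make $q-\omega_1^++\omega_1^-=0$ the second. Collect all constant terms in $c$. The result has the form (7) and satisfies (6). Its solutions correspond bijectively to those of the conic system. □

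## 4. Proof of the Main Results

### 4.1. Proof of Theorem 2.1

We build a problem whose costate conditions contain (7).

*The problem.* The state is $x=(\eta,\xi,c,\theta,a)$. Here $\eta,\theta,a$ are scalars, $\xi$ has the dimension of $y$, and $c$ has the same dimension as in (7). The control is $u=(w+c,\,v+\theta)$, which defines $w$ and $v$ as integer linear functions of $(x,u)$. The dynamics and the constraints are
$$\dot\eta=w_2-v,\qquad\dot\xi=G^*w,\qquad\dot c=0,\qquad\dot\theta=a,\qquad\dot a=0,$$
$$\eta\ge0,\qquad v\ge0,\qquad F^*\xi+H^*w\in\mathcal K_0.$$
This is a conic problem that depends only on $k$ and $d$. By (6), the direction $\hat u=(R\mathbf e_1+2\mathbf e_2,\,1)$ satisfies (2) for large $R$. It follows that $\mathbf X=\{x:\eta\ge0\}$.

*The initial point.* Given $(\nu,S)$, take $c$ from Lemma 3.8. Let $M=\nu([0,1])$, choose $\tau\in(0,\frac12)$ with $\nu([0,2\tau])=0$, and set $a=(M+1)/\tau$. Consider the feasible process
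$$w=0,\quad\xi=0,\quad v=a(\tau-t)_+,\quad\eta=\tfrac a2(\tau-t)_+^2,\quad\theta=a(t-\tau)-M,$$
and let $\chi_0$ be its initial point. Its control is
$$u(t)=\big(c,\ a(t-\tau)_+-M\big). \tag{8}$$
From the same initial point, the choice $w=\mathbf e_1$, $v=a\tau^2/4$ gives $\xi=0$, $\eta\ge a\tau^2/4$ and $F^*\xi+H^*w=\mathbf e_{\mathcal K_0}$. This proves (a).

*The costate conditions.* Let $\mu$, $\mu'$ and $\omega$ be the multipliers of the three constraints. Since (iii) includes $\nabla_u\mathcal H=0$, we may differentiate $\mathcal H$ in the variables $(x,w,v)$. Along our process, (ii) and (iii) become
$$\dot p_\xi=-F\omega,\qquad p_\eta\mathbf e_2+Gp_\xi+H\omega=c,\qquad\omega\in\mathcal K_0, \tag{9}$$
$$\mu=-\dot p_\eta\ge0,\qquad\mu'=p_\eta+v+\theta\ge0,\qquad\mu\eta=\mu'v=0, \tag{10}$$
$$\dot p_c=c,\qquad\dot p_\theta=v+\theta,\qquad\dot p_a=-p_\theta. \tag{11}$$
Condition (iv) says that only $p_\eta$ may have a singular part, and that this part is nonpositive and carried by $[\tau,1]$.

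Let $p$ be a costate. Then $p_\xi$ is absolutely continuous and vanishes at $1$, so $(p_\eta,p_\xi,\omega)$ solves (7) by (9). Hence $p_\eta=q_\nu$ a.e. Equality holds everywhere, by right-continuity, the terminal condition and the absence of a jump at $0$. The component $p_\xi$ is Lipschitz because $\omega$ is bounded. The remaining components are Lipschitz and are uniquely determined by (11) and (i).

Conversely, take a solution $(q_\nu,y,\omega)$ of (7). Put $p_\eta=q_\nu$ and $p_\xi=y$, and define the other components by (11) and (i). Then (9) holds. The measure $dp_\eta=-\nu$ is nonpositive and carried by $[2\tau,1]$, where $\eta=0$. This gives (iv) and the conditions on $\mu$. Finally,
$$\mu'=q_\nu(t)-M+a(t-\tau)_+.$$
This function vanishes on $[0,\tau]$, is nonnegative on $[\tau,2\tau]$, and is at least $a\tau-M=1$ on $[2\tau,1]$. Thus (10) holds, and $p$ is a costate.

In particular a costate exists, so (1) shows that our process is the unique solution. Together with (8), this proves (b). The correspondence between costates and solutions of (7), combined with Lemma 3.8, proves (c) and (d). □

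### 4.2. Proof of Theorem 2.2

We may assume that $\psi(s)\ge\sqrt s$. Enumerate the cells of the $1$-refinement of $(0,1)$, and let $T_j>0$ be the total length of those numbered $j$ or higher. Choose a strictly decreasing sequence $\gamma_j\to0$ in $(0,1)$ such that $2\psi\le T_{j+1}$ on $(0,\gamma_j]$. Let $\gamma$ be the step function with values $\gamma_j$. Considering $s\in[\gamma_{j+1},\gamma_j]$ for each $j$, we obtain
$$\operatorname{meas}\{\gamma\le s\}\ge2\psi(s)\qquad\text{for }0<s\le\gamma_1. \tag{12}$$

Take $\psi$ as the index. By Lemmas 3.6, 3.2 and 3.1, the functions $1,\gamma,\gamma^2$ are among the unknowns of one uniquely solvable conic system. Reverse time, so that its relations (R1) read $z_i=\int_0^tz_j$. This preserves (12). Add a parameter $s$ and unknowns $r,w,w'$, subject to
$$|r|\le1,\qquad w=\gamma r,\qquad w'=\gamma^2r,\qquad w+s\ge\gamma.$$
The first three conditions are imposed through (4).

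We turn this system into a conic problem. The unknowns become controls. The parameters become constant states, with $x_1=s$. Each integral becomes a state with initial value $0$, and all equalities are written as pairs of inequalities. Let $\mathcal K$ be the resulting product cone. Finally, introduce one more constant state $x_*$, and add $x_*\mathbf e_{\mathcal K}$ to the constraint vector. This problem does not depend on $\psi$. The constant process with $x_*=1$ and all other variables zero is strictly feasible.

Let $\chi_0$ carry the parameter values that produce $\gamma$, with $x_*=s=0$. From $\chi_0+s\mathbf e_1$ with $s\ge0$, all controls other than $r,w,w'$ are fixed. The remaining constraints are $|r|\le1$ and $r\ge1-s/\gamma$. Up to a constant independent of $s$, the cost is
$$\tfrac12\int_0^1(1+\gamma^2+\gamma^4)\,r^2\,dt.$$
For $s=0$, the only choice is $r=1$. For $s>0$, we may take $r=0$ on $\{\gamma\le s\}$ and $r=1$ elsewhere. Thus (12) gives (3).

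If a costate existed, (1) would bound the left side of (3) by $|p(0)|s$. This is incompatible with $\psi(s)\ge\sqrt s$. □

## 5. Discussion of the Main Results and Example

### 5.1. Regularity of the costate

Bounded variation implies that the jumps are summable and that the derivative is integrable. Neither statement can be strengthened.

**Corollary 5.1.** *Consider the problem of Theorem 2.1 with $k=2$ and $d=1$. Let $\psi$ and $\Phi$ be nonnegative functions. Each of the following occurs at an initial point from which a strictly feasible process starts and at which the costate $p$ is unique.*

(a) *If $\psi(s)/s\to\infty$ as $s\to0$, the jump sizes $a_j$ of $p$ satisfy $\sum_j\psi(a_j)=\infty$.*

(b) *If $\psi(s)\to0$ as $s\to0$ and $\Phi(s)/s\to\infty$ as $s\to\infty$, then $p$ is absolutely continuous, no multiple of $\psi$ is a modulus of continuity for $p$, and $\int_0^1\Phi(|\dot p_1|)=\infty$.*

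*Proof.* Take $S=\{0\}$. For (a), choose $s_i\in(0,2^{-i}]$ with $\psi(s_i)\ge2^is_i$. Place $\lceil2^{-i}/s_i\rceil$ atoms of size $s_i$, for each $i$, along an increasing sequence of times. Their total mass is at most $2$, and each $i$ contributes at least $1$ to the series.

For (b), spread the mass $2^{-i}$ uniformly on $[1-2^{-i},\,1-2^{-i}+h_i]$. Choose $h_i<2^{-i-1}$ so small that $\psi(h_i)\le4^{-i}$ and $h_i\Phi(2^{-i}/h_i)\ge1$. Both measures belong to $\mathcal M_2$. □

By (10), $|\dot p_1|$ is the multiplier $\mu$, so the multipliers have no higher integrability either. In case (a), sufficient conditions that require a piecewise smooth costate cannot certify the piecewise affine control (8), whereas [2, Theorem 2.1] does.

Under the bounded slope condition, [2, Theorem 5.2] gives an absolutely continuous costate. For conic problems it is then Lipschitz, since $|\dot p+A^*p|\le C|B^*p-u|$. The next result shows that its derivative need not have bounded variation, or even one-sided limits.

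**Corollary 5.2.** *For every $k$ there is a conic problem that satisfies the bounded slope condition on all of $\Omega$ and has the following property. Let $E$ be compact with $E^{(k)}=\emptyset$, and let $g$ be bounded and locally constant on $[0,1]\setminus E$. For some $\chi_0$, the optimal process is constant, its costate is unique, and $\dot p_1=-g$.*

*Proof.* By Lemma 3.7, $g$ and $\int_t^1g$ are unknowns of a uniquely solvable conic system. Put it in the form (7) as in Lemma 3.8, with $y_1=\int_t^1g$ and without $q$ and its row. Repeat Section 4.1 without $\eta,\theta,a,v$. The bounded slope condition follows from (6) as in Remark 2.2, and $\mathbf X$ is the whole space. The costates of the constant process $\xi=0$, $w=0$ correspond to the solutions of (7). □

### 5.2. Dependence on the initial point

**Corollary 5.3.** *For the problem of Corollary 5.1 there is a set $\Sigma$ of initial points, each having a strictly feasible process and a unique costate $p^\chi$, with the following properties. The optimal control is a locally Lipschitz function of $\chi\in\Sigma$ in the uniform norm. However, at some $\chi_0\in\Sigma$,*
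$$\limsup_{\Sigma\ni\chi\to\chi_0}\frac{\|p^\chi-p^{\chi_0}\|_{L^1}}{|\chi-\chi_0|^\alpha}=\infty\qquad\text{for every }\alpha>0.$$

*Proof.* Let $\mathcal Q$ be the set of functions $q_\nu$ with $\nu=\sum_{j\ge1}a_j\delta_{1-2^{-j}}$ and $0\le a_j\le2^{-j}$. It is an infinite-dimensional compact convex subset of $L^1$. Each nonempty relatively open subset contains a homothetic copy of $\mathcal Q$, and so has infinite upper box dimension.

Let $\Sigma$ contain one initial point from Section 4.1 for each element of $\mathcal Q$, with $S=\{0\}$. In (8) we have $\tau=\sqrt{2\eta(0)/a}$ and $M=-\theta(0)-a\tau$. This proves the assertion about the control.

Let $\Sigma_j$ be the set of $\chi\in\Sigma$ such that $|\chi|\le j$ and
$$\|p_1^{\chi'}-p_1^{\chi}\|_{L^1}\le j\,|\chi'-\chi|^{1/j}\qquad\text{for all }\chi'\in\Sigma.$$
The image of $\Sigma_j$ under $\chi\mapsto p_1^\chi$ has upper box dimension at most $nj$, and so does its closure. It is therefore nowhere dense in $\mathcal Q$. By Baire's theorem, some $\chi_0\in\Sigma$ belongs to no $\Sigma_j$. Since $\mathcal Q$ is bounded, a local Hölder estimate at $\chi_0$ would place $\chi_0$ in some $\Sigma_j$. □

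### 5.3. Example

The nonexistence of costates in Theorem 2.2, though not its quantitative part, can already be seen in dimension one.

**Example 5.1.** Minimize $\int_0^1x\,dt$ subject to
$$\dot x=u,\qquad x^2+u^2-1\le0,\qquad x(0)=1.$$
There is no pure state constraint, and $(\bar x,\bar u)=(0,0)$ is strictly feasible. All hypotheses of [2, Theorem 2.2], as stated there, hold with $r_0=2$.

Wherever $|x|<1$ we have $|\frac d{dt}\arccos x|\le1$. Hence every admissible arc satisfies $x(t)\ge\cos t$, and the solution is $x=\cos t$. It lies in the interior of $\mathbf X=[-1,1]$ for $t>0$, so a costate would have no singular part on $(0,1]$. It would satisfy
$$\dot p=1+2\mu\cos t,\qquad p=-2\mu\sin t,\qquad p(1)=0.$$
These equations give $p(t)=(\cos1-\cos t)/\sin t$, which is unbounded near $0$. No costate exists.

The proof in [2] mixes the optimal and the strictly feasible processes with weight $\varepsilon$ and then resets the initial point. The reset has size $\varepsilon|\chi_0-\bar x(0)|$, which is of the same order as the margin gained in the mixed constraint. This difficulty disappears when $\bar x(0)=\chi_0$, as in Theorem 2.1(a).

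## 6. Conclusion

For problems with second-order cone constraints, time invariance, algebraic data, a quadratic cost and the Slater condition at the initial point give no decay rate for the jumps of the costate. They give no higher integrability of its derivative and no Hölder dependence on the initial point, even when the costate is unique. If the strictly feasible process starts elsewhere, the value function need not obey any prescribed modulus of continuity.

The initial points we construct are special, and we have not tried to minimize the dimension. The proofs use the vertex of the cone $\mathbb L$, so they do not cover constraints given by affine or smooth convex functions. They also do not decide whether data of this kind can force a singular continuous part.

## References

[1] Becerril JA, Cortez KL (2026) Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834

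[2] Becerril J, Hermosilla C (2022) Optimality conditions for linear-convex optimal control problems with mixed constraints. J Optim Theory Appl 194:795–820. Statements and numbering are cited from the authors' manuscript.

[3] Boarotto F, Sigalotti M (2019) Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. Ann IH Poincaré AN 36:327–346

[4] Boccia A, de Pinho MdR, Vinter R (2016) Optimal control problems with mixed and pure state constraints. SIAM J Control Optim 54:3061–3083

[5] Bournez O, Pouly A (2020) A universal ordinary differential equation. Log Methods Comput Sci 16(1)

[6] Clarke F, de Pinho MdR (2010) Optimal control problems with mixed constraints. SIAM J Control Optim 48:4500–4524

[7] Dmitruk AV, Osmolovskii NP (2022) Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707

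[8] Grząślewicz R (1981) A universal convex set in Euclidean space. Colloq Math 45:41–44

[9] Hager WW (1979) Lipschitz continuity for constrained processes. SIAM J Control Optim 17:321–338

[10] Robbins H (1980) Junction phenomena for optimal control with state-variable inequality constraints of third order. J Optim Theory Appl 31:85–99

[11] Schoenberg IJ (1938) On the Peano curve of Lebesgue. Bull Amer Math Soc 44:519

[12] Sturm JF (2000) Error bounds for linear matrix inequalities. SIAM J Optim 10:1228–1248

[13] Sussmann HJ (1986) A weak regularity theorem for real analytic optimal control problems. Rev Mat Iberoam 2:307–317
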